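# The communication cost of resource allocation and single-path routing in integrated-services networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much welfare a decentralized mechanism can secure when each service must use one route and one resource allocation from a compact, possibly non-convex, Quality of Service (QoS) set. The network is public. Each user may request many services and has a private, concave, nondecreasing and suitably normalized utility function. The loss of a mechanism is the worst-case ratio of optimal to achieved welfare. For networks with $m$ resources and polynomially many services, a price adjustment process that exchanges polynomially many bits has loss at most $(1+o(1))\ln m/\ln\ln m$. We prove that this is optimal, including the constant. More generally, for fixed $0<\theta<1$, the least loss that can be guaranteed with $2^{m^\theta}$ bits is $(1-\theta+o(1))\ln m/\ln\ln m$. If each service has a fixed number $d\ge2$ of routes, each with a convex QoS set, prices achieve a loss arbitrarily close to $d$, and any constant below $d$ requires $2^{\Omega(m)}$ bits. The lower bounds apply to all mechanisms with finite message spaces and use no complexity assumption. They hold on acyclic directed networks with unit capacities and bandwidth as the only resource.

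**Key words:** Pricing, Routing, Quality of Service, Realization Theory, Communication Complexity

## 1 Introduction

A connection-oriented network must decide how much of each service to admit, which route to give it, and which resources to reserve along that route. A procedure for these decisions should: (i) respect the capacities and the QoS requirements; (ii) produce high social welfare; and (iii) work with a limited exchange of messages, since the users' preferences are private.

When routes are fixed and QoS sets are convex, prices reconcile these requirements [10, 19]. Stoenescu and Teneketzis [17] formulated the general problem, in which a user requests several services, each service takes one of several routes, and the QoS sets are merely compact. Their Theorem 2 asserts that a market with linear resource prices still reaches an optimum.

That assertion cannot hold in general. Take two parallel links of unit capacity and three users, each with one service and utility $\ln(1+x)$ on $[0,1]$. The optimal rates are $1,\frac12,\frac12$. Whatever the link prices, the three users are quoted the same service price and request equal rates. This is an instance of the duality gap of single-path routing studied in [2, 8, 20].

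The question behind [17] therefore remains: how far can (i)–(iii) be reconciled by *any* mechanism? Two bodies of work bear on it.

The first concerns routing with public data. Randomized rounding turns a fractional routing into a single-path routing with overload $O(\log m/\log\log m)$ [16]. In directed networks there is a matching integrality gap [11], and matching hardness under a complexity assumption [5]. These results do not limit a mechanism that may use other messages and unlimited computation.

The second is realization theory. It establishes the informational efficiency of prices for exact optimization in convex economies [12] and in unicast rate allocation [18]. Under increasing returns, exact optimization can require an infinite-dimensional message space [3], but this does not rule out good approximations. Exponential lower bounds for approximation are known for combinatorial auctions [14, 15], where the private valuations are themselves combinatorial. In [17] all private information is concave, and all non-convexity is public.

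In this paper we determine the best worst-case welfare guarantee for the model of [17], up to a factor $1+o(1)$, at polynomial and at stretched-exponential message sizes. A price mechanism followed by rounding turns out to be asymptotically optimal. To improve its guarantee by any fixed percentage, one needs $2^{m^{\Omega(1)}}$ bits. With two routes per service, prices secure essentially half of the optimal welfare, and any larger fixed fraction requires $2^{\Omega(m)}$ bits.

Section 2 states the problem. Section 3 proves the lower bounds. Section 4 describes and analyzes a market that meets them. Section 5 combines the results and discusses the assumptions. Three technical lemmas are proved in the appendices.

## 2 Problem formulation

A *resource* is a pair consisting of a link and a resource type. There are at most $m$ resources, measured in units that make every capacity equal to 1. There are $N$ users. User $i$ has a nonempty set $\mathbf M_i$ of services, and $n=\sum_i|\mathbf M_i|\ge2$.

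Service $j$ has a nonempty compact set $\mathbf F_j\subset\mathbb R^m_+$. Its elements are the allocations per unit of service that satisfy the QoS requirement on some permitted route. Given a bound $B>0$, the feasible rate vectors form the compact set

$$\mathbf X\triangleq\Big\{x\in[0,B]^n:\ \sum_j x_jr_j\le\mathbf 1\ \text{ for some } r_1\in\mathbf F_1,\dots,r_n\in\mathbf F_n\Big\}. \tag{2.1}$$

This set is *down-closed*: $0\le x'\le x\in\mathbf X$ implies $x'\in\mathbf X$. We call all of these data the *network*, and they are known to everyone. Only user $i$ knows his utility $u_i$, which depends on the vector $x^i$ of his own rates. The problem of [17] is

$$W^*\triangleq\max_{x\in\mathbf X}U(x),\qquad U(x)\triangleq\sum_iu_i(x^i). \tag{Max 1}$$

We assume the following.

**A1:** Each $u_i$ is continuous, concave and nondecreasing, and $u_i(0)=0$.

**A2:** Each $u_i$ is at most 1, and $W^*\ge\frac12$.

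A2 only fixes a scale. Each $u_i$ can be truncated at the best value that user $i$ could obtain alone, without changing $U$ on $\mathbf X$. If $W^*>0$, division by a common power of two then gives A2. To find that power, each user need only announce one binary exponent.

**Definition 1.** A *mechanism* consists of a finite message set $\mathcal M$, a set $\mathcal M_i(u_i)\subseteq\mathcal M$ of messages accepted by user $i$ when his utility is $u_i$, and an outcome function $\varphi:\mathcal M\to\mathbf X$. Its *size* is $\log_2|\mathcal M|$ bits. It has *loss* at most $\rho$ if, for every profile satisfying A1 and A2, some message is accepted by all users, and every such message $\mu$ satisfies $U(\varphi(\mu))\ge W^*/\rho$.

This is the verification model of [12], measured in bits as in [15]. Every deterministic dialogue of at most $b$ bits gives a mechanism of size at most $b$. The messages are its transcripts, and a user accepts those that agree with his replies. Our lower bounds hold for all mechanisms. Our upper bounds are attained by deterministic dialogues.

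**Definition 2.** A *bandwidth network* is an acyclic directed network with one resource per link and $B=1$, in which $\mathbf F_j$ consists of the incidence vectors of the permitted routes of service $j$.

Throughout, $[d]=\{1,\dots,d\}$ and

$$\Lambda(\Delta)\triangleq\frac{\ln\Delta}{\ln\ln\Delta}.$$

The contributions of the paper are:

- (i) Lower bounds on the size of every mechanism with a given loss (Theorem 1). These are the main results.
- (ii) Price mechanisms that match them (Theorem 2). These combine known techniques, with an analysis that preserves the leading constant for arbitrary compact QoS sets.

## 3 Limits on decentralized welfare maximization

This section proves the following theorem.

**Theorem 1.** *Fix $\eta\in(0,1)$.*

*(a) For every integer $d\ge2$ there is $\gamma>0$ such that the following holds for all large $m$. There is a bandwidth network with at most $m$ links, at most $m$ services and $d$ permitted routes per service, on which every mechanism with loss at most $(1-\eta)d$ has size at least $2^{\gamma m}$ bits. The number of users depends only on $d$ and $\eta$.*

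*(b) There is $\Delta_0$ such that the following holds whenever $m\ge\Delta\ge\Delta_0$. There is a bandwidth network with at most $m$ links and at most $m$ services, in which all directed paths are permitted, and on which every mechanism with loss at most $(1-\eta)\Lambda(\Delta)$ has size at least $2^{m/\Delta}$ bits.*

*Both statements remain true if the utilities are required to be smooth, strictly increasing and strictly concave.*

We first explain the idea, then construct the network, and then establish the properties needed for the proof.

### 3.1 Discussion

As in [14, 15], each user holds a subset of an exponentially long list of words, and high welfare is possible when all users hold a common word. Each word specifies a bundle of services.

The obstacle is concavity. A user who values several bundles also values their averages, and averaging tends to erase the information about which words he holds. We must make averaged bundles hard to route, as well as mismatched ones. In our network, any routing can be followed down a tree of nested intervals to a link that carries a whole chain of services. A common word puts at most one service on that link. Without a common word, the routing can evade only a few users along the chain.

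Nested intervals were used for routing and scheduling with public data in [6, 11]. Here the chain also selects a user at every step. The users along a chain are required to appear in increasing order. This keeps the network small enough to give the sharp constant in (b).

### 3.2 Description of the network

Fix integers $d\ge2$, $c\ge1$, $T\ge1$ and a number $\zeta\in(0,\frac14)$. Put

$$q_k\triangleq(1-1/d)^{k-1},\qquad Q_k\triangleq q_1+\dots+q_k=d\big(1-(1-1/d)^k\big),$$

$$\varepsilon\triangleq\frac{\zeta Q_c}{2c},\qquad g\triangleq\Big\lceil\frac{\ln(2d)}{\varepsilon^3}\Big\rceil,\qquad N\triangleq\Big\lceil\frac{gc(2+\ln c)}{\zeta}\Big\rceil,\qquad t\triangleq\Big\lfloor\frac{e^{\varepsilon^2T}}{c}\Big\rfloor. \tag{3.1}$$

Since $q_k$ decreases,

$$kQ_c/c\le Q_k\le k\qquad(1\le k\le c). \tag{3.2}$$

*3.2.1 Links:* A *history* is a sequence $h=(i_1,a_1,\dots,i_k,a_k)$, where $1\le k\le c$, the $i_1<\dots<i_k$ are users, and $a_1,\dots,a_k\in[d]$. The number of histories is

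$$J=\sum_{k=1}^c\binom Nkd^k\le(eNd/c)^c. \tag{3.3}$$

The network has $T$ disjoint *blocks*. Block $b$ contains a directed line with one link for each history. These links are placed in lexicographic order, with a history before its extensions, and consecutive ones are separated by a spacer link. The links of $h$ and its extensions, with the spacers between them, form an interval $I_b(h)$.

*3.2.2 Services:* A service is a tuple

$$j=(b;\,i_1,a_1,\dots,i_{k-1},a_{k-1},i_k), \tag{3.4}$$

that is, a block together with a history whose last entry has been removed. It belongs to user $i_k$ and has its own origin and destination nodes. For each $a\in[d]$, one new link joins its origin to the start of $I_b(i_1,a_1,\dots,i_k,a)$, and another joins the end of that interval to its destination. The resulting path is *route $a$* of the service.

The $d$ intervals of a service are node-disjoint. Hence every directed path from its origin to its destination contains one of them entirely. The arguments below are therefore valid whether we permit only these $d$ routes or all directed paths. The network is acyclic, and has at most $4TJ$ links and at most $TJ$ services.

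*3.2.3 Users:* A *word* is an array $s\in[d]^{T\times c}$. Let $a\in[d]^{T\times k}$ with $k\le c$. For $l\le k$, say that $s$ *survives to step $l$ in block $b$* if $s_{b,l'}\ne a_{b,l'}$ for all $l'<l$. Call $s$ *atypical for $a$* if, for some $l\le k$, it survives to step $l$ in fewer than $(q_l-\varepsilon)T$ blocks.

**Lemma 1.** *There is a list of $t$ words such that, for every $1\le k\le c$ and every $a\in[d]^{T\times k}$, fewer than $\varepsilon gk$ entries of the list are atypical for $a$.*

*Proof.* See Appendix A.

Fix such a list, and identify words by their positions in it. For a word $s$, define the bundle $\chi_s^i\in\{0,1\}^{\mathbf M_i}$ as follows. Its entry at the service (3.4), with $i_k=i$, is 1 exactly when $s_{b,l}\ne a_l$ for all $l<k$. A user $i$ who holds a subset $S_i$ of the list has utility

$$u_i(x^i)=\max\Big\{\sum_{s\in S_i}\alpha_s:\ \alpha\ge0,\ \sum_{s\in S_i}\alpha_s\le1,\ \sum_{s\in S_i}\alpha_s\chi_s^i\le x^i\Big\}. \tag{3.5}$$

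By linear programming duality, $u_i$ is a minimum of finitely many nondecreasing affine functions. Every bundle contains the services $(b;i)$, so $u_i(0)=0$. Thus A1 holds, and $u_i\le1$.

### 3.3 Preliminary results

**Proposition 1.** *For each word $s$, the vector $(\chi_s^1,\dots,\chi_s^N)$ belongs to $\mathbf X$. Hence $W^*\ge1$ if some $S_i$ is nonempty, and $W^*=N$ if the sets $S_i$ have a common word.*

*Proof.* Send the service (3.4) along route $s_{b,k}$. Consider the link of a history $(i_1,a_1,\dots,i_k,a_k)$ in block $b$. It can be used only by the services $(b;i_1,a_1,\dots,i_l)$ with $l\le k$. Such a service uses it exactly when $s_{b,l}=a_l$, and has positive rate exactly when there is no earlier agreement. At most one $l$ meets both conditions, so the load is at most 1.

A spacer carries no more than the adjacent history links. Every remaining link is used by at most one service. ∎

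**Proposition 2.** *If $S_1,\dots,S_N$ are pairwise disjoint, then*

$$W^*\le\frac{1+\zeta}{1-\zeta}\cdot\frac N{Q_c}.$$

*Proof.* Fix $x\in\mathbf X$ and a routing that makes it feasible. Label each service by an index $a\in[d]$ whose interval is contained in its path. Let $w_1\ge\dots\ge w_N$ be the values $u_i(x^i)$ in decreasing order. We claim that

$$w_{gk}\le\frac1{(1-\zeta)Q_k}\qquad(1\le k\le c). \tag{3.6}$$

Fix $k$ and write $w=w_{gk}$. Take $gk$ users with utility at least $w$. Order them by their indices, and divide them into consecutive groups $G_1,\dots,G_k$ of size $g$. By (3.5), each of these users has weights $\alpha^i_s\ge0$ with

$$\sum_{s\in S_i}\alpha_s^i=w,\qquad\sum_{s\in S_i}\alpha^i_s\chi^i_s\le x^i. \tag{3.7}$$

In each block $b$, construct a history in $k$ steps. At step $l$, consider the services obtained by appending a user of $G_l$ to the sequence constructed so far. These services exist because the groups are ordered. Select one with the largest rate, and call that rate $x_{b,l}$. Extend the sequence by its user and by its label $a_{b,l}$.

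The link of the final history carries all $k$ selected services. Therefore

$$\sum_{l=1}^kx_{b,l}\le1\qquad\text{for every }b. \tag{3.8}$$

The labels form an array $a\in[d]^{T\times k}$. A maximum is at least an average, so (3.7) gives

$$x_{b,l}\ge\frac1g\sum_{i\in G_l}\ \sum_{s\in S_i}\alpha^i_s\,\mathbb 1\{s\text{ survives to step }l\text{ in block }b\}.$$

Average this inequality over $b$. If $S_i$ contains no word atypical for $a$, the average of the inner sum is at least $w(q_l-\varepsilon)$. For any other user it is at least $0$, and hence at least $w(q_l-\varepsilon)-w$. By Lemma 1 and disjointness, all groups together contain fewer than $\varepsilon gk$ users of the second kind. Summing over $l$ and using (3.8), we obtain

$$1\ge w(Q_k-2\varepsilon k)\ge w(1-\zeta)Q_k.$$

The last step uses (3.1) and (3.2). This proves (3.6).

It remains to add the utilities. For $i<g$ we have $w_i\le1\le c/Q_c$. For $gk\le i<g(k+1)$ and $1\le k<c$, (3.6) and (3.2) give $w_i\le c/((1-\zeta)kQ_c)$. For $i\ge gc$ we have $w_i\le1/((1-\zeta)Q_c)$. Hence

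$$U(x)\le\frac{gc(2+\ln c)+N}{(1-\zeta)Q_c}\le\frac{(1+\zeta)N}{(1-\zeta)Q_c}.\qquad∎$$

The next step is the counting argument for multiparty disjointness used by Nisan [14].

**Proposition 3.** *On this network, every mechanism with loss at most $(1-4\zeta)Q_c$ has size at least $t/N-N^2$ bits. This holds even if the mechanism is required to work only for smooth, strictly increasing and strictly concave utilities.*

*Proof.* We may assume $t\ge1$. Consider the $N^t$ ordered partitions $(S_1,\dots,S_N)$ of the list, with empty parts allowed. Each gives a profile satisfying A1 and A2. For each partition, choose a message $\mu$ accepted by all users. Record $\mu$ and the $N$ integers $\lfloor Nu_i(\varphi(\mu)^i)\rfloor$. There are at most $|\mathcal M|(N+1)^N$ records.

Fix a record. Suppose there is a word $s$ such that, for every user $i$, some partition with this record gives $s$ to $i$. Form a new profile by taking each $S_i$ from the corresponding partition. All users still accept $\mu$, and now $W^*=N$ by Proposition 1.

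The recorded integers determine each user's utility at $\varphi(\mu)$ to within $1/N$. Comparison with any one partition having this record, together with Proposition 2, shows that the new profile satisfies

$$U(\varphi(\mu))\le\frac{(1+\zeta)N}{(1-\zeta)Q_c}+1\le\frac{(1+2\zeta)N}{(1-\zeta)Q_c}\le\frac{W^*}{(1-3\zeta)Q_c}. \tag{3.9}$$

Here we used $Q_c\le c\le\zeta N$. This contradicts the assumed loss.

Thus, within one record, each word has at most $N-1$ possible holders. At most $(N-1)^t$ partitions share a record, so

$$|\mathcal M|(N+1)^N\ge(1-1/N)^{-t}\ge2^{t/N}.$$

The bound follows because $\log_2(N+1)\le N$.

For the last assertion, write (3.5) as $\min_kf_k$ with $f_k$ affine and nondecreasing. Replace it by

$$-\frac1\beta\ln\sum_ke^{-\beta f_k(x^i)}+\frac1\beta\sum_{j\in\mathbf M_i}\ln(1+x_j),$$

subtract the value at 0, and rescale if necessary so that the function is at most 1. The new functions have the required regularity, and converge uniformly to the old ones as $\beta\to\infty$. Repeat the argument with messages chosen for the new utilities and integers recorded for the old ones. For large $\beta$, A2 still holds, and the difference between $1-3\zeta$ and $1-4\zeta$ absorbs the error in (3.9). ∎

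*Proof of Theorem 1.* (a) Take $\zeta=\eta/5$, and choose $c$ with $(1-1/d)^c\le\zeta$. Then $(1-4\zeta)Q_c\ge(1-\eta)d$. The numbers $c,\varepsilon,N,J$ depend only on $d$ and $\eta$. With $T=\lfloor m/(4J)\rfloor$, the bound of Proposition 3 is exponential in $m$.

(b) Take $\zeta=\eta/6$, $c=\lceil(1-\zeta)\Lambda(\Delta)\rceil$ and $d=\lceil c/\zeta\rceil$. Then $q_k\ge1-\zeta$ for $k\le c$, so

$$(1-4\zeta)Q_c\ge(1-4\zeta)(1-\zeta)^2\Lambda(\Delta)\ge(1-\eta)\Lambda(\Delta).$$

Also $\varepsilon\ge\zeta/4$, $g=O(\ln c)$ and $N=O(c\ln^2c)$, with constants depending only on $\eta$. By (3.3),

$$\ln(4J)\le c\ln c+O(c\ln\ln c)=(1-\zeta+o(1))\ln\Delta.$$

Thus $4J\le\Delta^{1-\zeta/2}$ for large $\Delta$, and

$$T\triangleq\lfloor m/(4J)\rfloor\ge\tfrac12\Delta^{\zeta/2}\,(m/\Delta).$$

For large $\Delta$ we also have $c,N\le\ln^2\Delta$. Therefore $t/N-N^2\ge2^{m/\Delta}$ once $\Delta$ exceeds a constant depending only on $\eta$. Proposition 3 completes the proof. ∎

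## 4 A market that attains the limits

We now describe a market for services. Trading takes place over a convex set of rate vectors, and the result is then scaled and routed.

### 4.1 Description of the market

Let $\mathbf C\subseteq[0,B]^n$ be a public, nonempty, compact, convex and down-closed set. We call such a set a *supply set*. Fix $\delta\in(0,1)$ and put $D=\lceil3n^2/\delta\rceil$.

Discard the services that vanish on $\mathbf C$. For this market only, measure each remaining service in units such that $\max_{x\in\mathbf C}x_j=1$. The *grid* consists of the vectors with entries in $\{0,1/D,\dots,1\}$.

*4.1.1 Users:* Given service prices $p$, user $i$ requests a grid vector that maximizes $u_i(x^i)-p^i\cdot x^i$.

*4.1.2 Service provider:* The provider offers a vector $y$ that maximizes $p\cdot y$ over $\hat{\mathbf C}$. This is the set obtained by rounding the points of $\mathbf C$ up to the grid.

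*4.1.3 Auctioneer:* The auctioneer adjusts $p$ in the direction of the excess demand $x-y$. All agents break ties by fixed rules.

### 4.2 The market mechanism

Algorithm **(P)** runs for $H=3nD^3$ rounds, starting from $p(1)=0$.

- **Step 1:** In round $\tau$ the auctioneer posts $p(\tau)$.
- **Step 2:** The users request $x(\tau)$ and the provider offers $y(\tau)$.
- **Step 3:** The auctioneer sets $p(\tau+1)=\big[p(\tau)+(x(\tau)-y(\tau))/D\big]_+$. If $\tau<H$, the next round begins.
- **Step 4:** The result is $\bar x/(1+2n/D)$, where $\bar x$ is the average of the $H$ requests.

A *price mechanism* runs **(P)** on each of a list of supply sets. It selects the best result from the users' rounded utility reports, and divides that result by a public constant to obtain a point of $\mathbf X$.

### 4.3 Analysis of the market

**Theorem 2.** *Assume A1 and A2, and fix $\eta\in(0,1)$.*

*(a) If every $\mathbf F_j$ is a union of at most $d$ convex sets, there is a price mechanism with loss at most $(1+\eta)d$ that exchanges $(n/\eta)^{O(1)}$ bits.*

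*(b) There is $\Delta_0$, depending only on $\eta$, such that for $m\ge\Delta\ge\Delta_0$ every network has a price mechanism with loss at most $(1+\eta)\Lambda(\Delta)$ that exchanges $(n/\eta)^{O(m/\Delta)}$ bits.*

**4.3.1 Discussion** Prices solve the problem over any one supply set. It therefore suffices to cover $\mathbf X$ by few supply sets, each contained in a small multiple of $\mathbf X$. In (b) we enumerate the few services whose total consumption exceeds $\Delta$, and convexify the rest. Enumerating large items to trade size for accuracy is a familiar device; see [7] for set cover.

**4.3.2 Preliminary results** The first lemma is a finite-precision form of the dual subgradient method with averaging [13].

**Lemma 2.** *Algorithm **(P)** exchanges $(n/\delta)^{O(1)}$ bits and returns $x\in\mathbf C$ with $U(x)\ge\max_{\mathbf C}U-\delta$.*

*Proof.* See Appendix B.

**Proposition 4.** *Suppose $\mathbf X\subseteq\mathbf C_1\cup\dots\cup\mathbf C_L\subseteq\rho\mathbf X$, where $\rho\ge1$ and the $\mathbf C_k$ are supply sets. Then, for every $\eta\in(0,1)$, there is a price mechanism with loss at most $(1+\eta)\rho$ that exchanges $L(n/\eta)^{O(1)}$ bits.*

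*Proof.* Run **(P)** on each set with $\delta=\eta/8$. The users report their utilities for each result, rounded down to multiples of $\delta/N$. The result $x$ with the largest reported sum satisfies

$$U(x)\ge W^*-2\delta\ge(1-\eta/2)W^*\ge W^*/(1+\eta).$$

Output $x/\rho\in\mathbf X$. By A1, $U(x/\rho)\ge U(x)/\rho$. ∎

We also need a rounding lemma. A bound of the same order follows from the work of Harris and Srinivasan [9]. We prove the version with leading constant 1.

**Lemma 3.** *There is a function $\rho_0(\Delta)=(1+o(1))\Lambda(\Delta)$ with the following property for all large $\Delta$. Put $\epsilon=1/\ln\ln\Delta$. Let $Z_1,\dots,Z_n$ be independent random vectors, each taking finitely many values in $[0,1]^m$. Suppose that $\|Z_j\|_1\le\Delta$ always, and that $\sum_j\mathbb EZ_j\le\mathbf 1/\epsilon$. Then $\sum_jZ_j\le\rho_0(\Delta)\mathbf 1$ with positive probability.*

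*Proof.* See Appendix C.

*Proof of Theorem 2.* (a) Define $\mathbf C$ by (2.1), with each $\mathbf F_j$ replaced by its convex hull. The pairs $(x_j,x_jr_j)$ then range over a compact convex set, so $\mathbf C$ is a supply set containing $\mathbf X$.

Each $r_j\in\operatorname{conv}\mathbf F_j$ is a convex combination of at most $d$ points of $\mathbf F_j$, one from each convex piece. One of these points, say $r_j'$, has weight at least $1/d$, so $r'_j/d\le r_j$. Hence $\mathbf C\subseteq d\mathbf X$, and Proposition 4 applies.

(b) We treat light and heavy services separately.

*Light services.* Define the compact sets

$$\Omega_j\triangleq\{(\xi,\xi r):\ 0\le\xi\le B,\ r\in\mathbf F_j,\ \|\xi r\|_\infty\le1,\ \|\xi r\|_1\le\Delta\}.$$

Let $\mathbf C_0$ be the set of $x$ for which there are $y_j$ with $(x_j,y_j)\in\operatorname{conv}\Omega_j$ and $\sum_jy_j\le\mathbf 1$. Since $(0,0)\in\Omega_j$, this is a supply set.

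Let $x\in\mathbf C_0$, and let $\epsilon$ be as in Lemma 3. If $x_j=0$, put $Z_j=0$. Otherwise write $(x_j,y_j)$ as a finite convex combination $\sum_o\alpha_o(\xi_o,\xi_or_o)$ of points of $\Omega_j$. Keep the indices with $\xi_o\ge(1-\epsilon)x_j$. The others contribute at most $(1-\epsilon)x_j$ to $\sum_o\alpha_o\xi_o$, so the kept ones contribute at least $\epsilon x_j$.

Independently for each service, choose a kept index with probability proportional to $\alpha_o\xi_o$, and put $Z_j=(1-\epsilon)x_jr_o$. Then $Z_j\le\xi_or_o$, and

$$\mathbb EZ_j\le\sum_o\frac{\alpha_o\xi_o}{\epsilon x_j}\,x_jr_o=\frac{y_j}\epsilon.$$

By Lemma 3, there are $r_j\in\mathbf F_j$ that carry $x$ with load at most $\rho_0(\Delta)/(1-\epsilon)$ on every resource.

*Heavy services.* Let $b_j=\max_{x\in\mathbf X}x_j>0$. Take $x\in\mathbf X$ and allocations $r_j$ as in (2.1). Call $j$ *heavy* if $\|x_jr_j\|_1>\Delta$. Total consumption is at most $m$, so fewer than $m/\Delta$ services are heavy.

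Define $v$ by rounding each heavy $x_j$ up to a multiple of $b_j/n$, and setting the other entries to zero. Let $\mathbf V$ be the set of all vectors that arise in this way. It is public. Each nonzero entry has $n$ possible positions and $n$ possible values, so $|\mathbf V|\le(n^2+1)^{m/\Delta}$.

Every $v\in\mathbf V$ can be carried with load at most 3. The heavy services with $x_j\ge b_j/n$ have $v_j\le2x_j$, and they keep their allocations $r_j$. Each remaining heavy service has $v_j=b_j/n$. It uses an allocation $r\in\mathbf F_j$ with $b_jr\le\mathbf 1$, and adds at most $1/n$ to any load.

*The cover.* For $v\in\mathbf V$, let $\mathbf C_v$ consist of the sums $x'+x''$, where $0\le x'\le v$, $x''\in\mathbf C_0$, and $x''$ vanishes on the support of $v$. These are supply sets. They cover $\mathbf X$, because the light part of any $x\in\mathbf X$ lies in $\mathbf C_0$.

The vectors $x'$ and $x''$ involve different services, so their allocations can be chosen separately and their loads add. Thus $\mathbf C_v\subseteq\rho\mathbf X$ with

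$$\rho=3+\frac{\rho_0(\Delta)}{1-\epsilon}=(1+o(1))\Lambda(\Delta).$$

Proposition 4, with $\eta/3$ in place of $\eta$, gives the result for all large $\Delta$. ∎

When $\Delta=m$ no service is heavy, and a single run of **(P)** suffices.

## 5 Discussion and conclusions

The two theorems determine the trade-off between communication and welfare.

**Corollary 1.** *Fix $C\ge1$, and consider networks with at most $m$ resources and at most $m^C$ services, under A1 and A2.*

*(i) For fixed $\theta\in(0,1)$, the least loss that can be guaranteed on all such networks by mechanisms of size at most $2^{m^\theta}$ bits is*

$$(1-\theta+o(1))\frac{\ln m}{\ln\ln m}.$$

*(ii) A price mechanism of polynomial size has loss at most $(1+o(1))\ln m/\ln\ln m$. Mechanisms of size $2^{m^{o(1)}}$ bits cannot improve the leading constant.*

*Proof.* For (i), use Theorem 2(b) with $\Delta=m^{1-\theta}\ln^2m$ and Theorem 1(b) with $\Delta=m^{1-\theta}/2$. For (ii), use Theorem 2(b) with $\Delta=m$, and (i) with arbitrarily small $\theta$. In each case let $\eta$ tend to zero sufficiently slowly. ∎

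We close with comments on the assumptions.

(1) *Several services per user.* The lower bounds need two features of the model of [17] at once: a user values many services jointly, and a service cannot be split. If splitting is allowed, Theorem 2(a) applies with $d=1$. If every user has one service, he can report his utility on a grid of polynomial size, and the remaining difficulty is computational.

(2) *Behavior of the agents.* As in [17], the users in Section 4 take prices as given, and we do not study strategic reports. Our auctioneer observes the demand for each service, which is more than the aggregate link demand observed in [17]. We count communication only, and make no claim about the computation needed for arbitrary sets $\mathbf F_j$. The lower bounds hold even for obedient agents with unlimited computing power.

(3) *Randomized dialogues.* Suppose a randomized dialogue achieves the loss of Proposition 3 with probability at least $2/3$. Followed by rounded utility reports, it distinguishes pairwise disjoint sets $S_i$ from sets that share one word and are otherwise disjoint. This task requires $\Omega(t/(N\log N))$ bits [4]. The parameter choices in the proof of Theorem 1 therefore give lower bounds of the same form for such dialogues.

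(4) *Remaining questions.* The lower bounds use directed networks. With prescribed route lists they hold in undirected networks as well, but we have not settled undirected networks in which all paths are permitted. We have also not determined the leading constant when the number of routes per service is restricted to a fixed multiple of $\ln m/\ln\ln m$.

## A Proof of Lemma 1

Choose the $t$ words independently and uniformly. Fix $k$ and $a$. A word survives to step $l$ in each block independently, with probability $q_l$. By Hoeffding's inequality and a union bound over $l$, it is atypical with probability at most $ce^{-2\varepsilon^2T}$.

Let $z=\lceil\varepsilon gk\rceil$. The probability that at least $z$ entries are atypical is at most

$$\big(tce^{-2\varepsilon^2T}\big)^z\le e^{-\varepsilon^2Tz}\le e^{-\varepsilon^3gkT}\le(2d)^{-kT}.$$

There are $d^{kT}$ arrays $a$. The total probability of failure is therefore at most $\sum_{k=1}^c2^{-kT}<1$. For a successful list, each array has at most $z-1<\varepsilon gk$ atypical entries. ∎

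## B Proof of Lemma 2

Let $U_{\mathbf C}=\max_{\mathbf C}U$, and let $\hat x\in\hat{\mathbf C}$ be a maximizer rounded up to the grid. The choices of the users and the provider give

$$U(x(\tau))-p(\tau)\cdot x(\tau)\ge U(\hat x)-p(\tau)\cdot\hat x\ge U_{\mathbf C}-p(\tau)\cdot y(\tau).$$

The entries of $x(\tau)-y(\tau)$ lie in $[-1,1]$. Hence

$$\|p(\tau+1)\|_2^2\le\|p(\tau)\|_2^2+\frac2D\big(U(x(\tau))-U_{\mathbf C}\big)+\frac n{D^2}.$$

Sum over $\tau$, and use concavity and $0\le U\le n$:

$$0\le\|p(H+1)\|_2^2\le\frac{2H}D\big(U(\bar x)-U_{\mathbf C}\big)+\frac{Hn}{D^2}\le\frac{3Hn}D. \tag{B.1}$$

In particular, $U(\bar x)\ge U_{\mathbf C}-n/(2D)$.

Let $\bar y$ be the average offer. The update rule gives $p(H+1)\ge(H/D)(\bar x-\bar y)$. By (B.1),

$$\bar x-\bar y\le\sqrt{3nD/H}\;\mathbf 1=\mathbf 1/D.$$

By convexity, $\bar y\le y+\mathbf 1/D$ for some $y\in\mathbf C$. The set $\mathbf C$ contains 0 and the unit vectors, so it contains $\mathbf 1/n$. Since $\bar x\le y+(2n/D)(\mathbf 1/n)$, the result $x=\bar x/(1+2n/D)$ belongs to $\mathbf C$. Moreover,

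$$U(x)\ge\frac{U(\bar x)}{1+2n/D}\ge U(\bar x)-\frac{2n^2}D\ge U_{\mathbf C}-\delta.$$

All prices are multiples of $D^{-2}$ and are at most $H/D$. Each of the $H$ rounds therefore takes $O(n\log D)$ bits. ∎

## C Proof of Lemma 3

We use the Lovász Local Lemma [1] in the following form. Consider finitely many events, each determined by a subset of a family of independent variables. Suppose there are numbers $\omega(E)\in[0,1)$ with

$$\Pr(E)\le\omega(E)\prod_{E'}(1-\omega(E')),$$

where $E'$ ranges over the other events that share a variable with $E$. Then, with positive probability, none of the events occurs.

Put $A=\epsilon^4\ln\Delta$, which exceeds 1 for large $\Delta$, and put $\kappa=\ln(4\Delta/\epsilon)/\ln A$. For a resource $l$ and an integer $i\ge0$, say that a vector $z$ is in *class* $(l,i)$ if $\epsilon^{i+1}<z_l\le\epsilon^i$. Let $\nu_{l,i}$ be the expected number of the $Z_j$ in this class. By hypothesis,

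$$\sum_i\epsilon^{i+1}\nu_{l,i}\le1/\epsilon. \tag{C.1}$$

Set $k_{l,i}=\lceil2eA\nu_{l,i}+(i+1)\kappa\rceil$. A *bad event* for class $(l,i)$ specifies $k_{l,i}+1$ distinct variables $Z_j$, and prescribes for each a value in that class. If $E$ involves $|E|$ variables, let $\omega(E)=2^{|E|}\Pr(E)$.

Fix $j$, a value $z$ of $Z_j$, and a class $(l,i)$ containing $z$. Write $k=k_{l,i}$ and $\nu=\nu_{l,i}$. The bad events for this class that prescribe $Z_j=z$ have total weight at most $\Pr(Z_j=z)$ times

$$\frac{2^{k+1}\nu^k}{k!}\le2\Big(\frac{2e\nu}k\Big)^k\le2A^{-(i+1)\kappa}=2\Big(\frac\epsilon{4\Delta}\Big)^{i+1}\le\frac{z_l}{2\Delta}.$$

Sum over $l$ and $z$, using $\|z\|_1\le\Delta$. The bad events involving $Z_j$ have total weight at most $\frac12$. In particular, every weight is at most $\frac12$, and the product of $1-\omega(E')$ over the events involving any one variable is at least $\frac12$. The product in the Local Lemma is thus at least $2^{-|E|}$, so its hypothesis holds.

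When no bad event occurs, class $(l,i)$ contains at most $k_{l,i}$ of the $Z_j$. By (C.1), the load on resource $l$ is then at most

$$\sum_{i\ge0}\epsilon^ik_{l,i}\le\frac{2eA}{\epsilon^2}+\frac\kappa{(1-\epsilon)^2}+\frac1{1-\epsilon}\triangleq\rho_0(\Delta).$$

The first term equals $2e\epsilon\Lambda(\Delta)$, and $\kappa=(1+o(1))\Lambda(\Delta)$. Hence $\rho_0(\Delta)=(1+o(1))\Lambda(\Delta)$. ∎
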